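\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,xcolor,tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}
\definecolor{myblue}{rgb}{0.2,0.2,0.7}
\hypersetup{colorlinks=true,allcolors=myblue}
\newtcolorbox{statement}[1]{colframe=myblue,title={#1}}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\w}{\bm{w}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\g}{\bm{g}}
\newcommand{\s}{\bm{s}}
\newcommand{\bz}{\bm{\zeta}}
\newcommand{\U}{\bm{U}}
\newcommand{\V}{\bm{V}}
\newcommand{\W}{\bm{W}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Lam}{\bm{\Lambda}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\round}{round}

\title{An Exact Depth--Precision Scaling Law for In-Context Regression: Near-Linear Attention States, Long Contexts and Degenerate Spectra}
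\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the smallest loss that a depth $L$ attention network with arbitrary token-wise nonlinearities can reach on in-context linear regression with a randomly rotated covariance. Each layer averages $m$ bounded features over the context and stochastically rounds the result to resolution $D^{-\rho/2}$, where $D$ is the input dimension. We let $D\to\infty$ with $L$ and a non-integer $\rho$ fixed. We assume that the context is infinite or at least a large power of $D$, that every eigenvalue of the covariance has multiplicity $D^{1-o(1)}$, and that $\lfloor\rho\rfloor D\le m\le D^{1+c}$ for a small $c>0$ depending on $L$ and $\rho$. The optimal loss is then exactly that of the best polynomial filter of degree $L\lfloor\rho\rfloor$. Nonlinear features let one layer perform $\lfloor\rho\rfloor$ steps of a Krylov method, and no network in the class does better. For a power-law source measure with exponent $\beta$ and $\rho>1$, the optimum behaves as $\Gamma(1+\beta)^2(L\lfloor\rho\rfloor)^{-2\beta}$ at large depth. At infinite context and under worst-case errors, the lower bound extends to softmax networks of near-linear width with bounded queries and keys of dimension $O(\log D)$. The proof rests on a lower bound for iterated matrix--vector products in the one-way number-on-the-forehead model.
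\end{abstract}

\section{Introduction}

Empirical scaling laws describe the loss of a transformer through its parameter count \citep{kaplan,hoffmann} and, more recently, its numerical precision \citep{kumar}. They do not explain what a layer contributes that a wider layer could not. \citet{blp} proposed a task on which this can be studied: in-context learning (ICL) of linear regression when the covariance is randomly rotated and structured (RRS). No preconditioner can be stored in the weights, since each context has its own eigenvectors. Their reduced linear attention model runs one step of gradient descent per layer, and they find a loss floor of order $L^{-\beta}$ even at infinite context length.

That floor is derived for one parameterization, which has no MLP blocks. A network with MLPs can average any function of a token, and a long context makes these averages very accurate. So it is unclear whether the task requires depth at all.

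\begin{statement}{Q1: Does the depth scaling law survive nonlinearity?}
What is the best loss at depth $L$ when the weights and all token-wise computations are unrestricted? Is it still a power law, and with which exponent?
\end{statement}

We find that with exact averages there is no floor, because a single nonlinear layer can apply any fixed power of the covariance. High powers, however, appear only in the low-order digits of the average. An answer to Q1 must therefore account for precision.

\begin{statement}{Q2: Which resources can replace depth?}
At what rate can layers be traded for numerical precision, for larger MLPs, or for a larger attention state?
\end{statement}

We answer both questions in the high-dimensional limit at fixed depth. Throughout, contexts are long, the attention state is close to linear in the dimension $D$, and eigenvalues have multiplicity $D^{1-o(1)}$.

\subsection{Contributions}
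\begin{enumerate}
\item We compute the optimal loss in this regime. At resolution $D^{-\rho/2}$ with $\rho$ not an integer, it equals the error of the best polynomial filter of degree $L\lfloor\rho\rfloor$ (Result 1).
\item We give explicit features with which one layer computes $\lfloor\rho\rfloor$ successive powers of the covariance applied to a vector (Result 2).
\item We prove the matching lower bound by simulating any such network with a number-on-the-forehead protocol and bounding what those protocols can compute (Result 3). For $\rho>2$, a quadratic state or a recurrent update removes the floor (Result 4).
\item For a power-law source measure with exponent $\beta$ and $\rho>1$, we obtain (Result 5)
\begin{align}
\cL_\star(L,\rho)=\prod_{i=1}^{L\lfloor\rho\rfloor}\Big(\frac{i}{i+\beta}\Big)^2\sim\Gamma(1+\beta)^2\,\big(L\lfloor\rho\rfloor\big)^{-2\beta}.
\end{align}
\item We show that $2\beta$ is also the optimal depth exponent for softmax networks of near-linear width with small, bounded queries and keys. This holds at infinite context, under worst-case errors with $\rho>2$ (Result 6).
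\end{enumerate}

\subsection{Related Works}

\paragraph{Depth Scaling Laws.} The RRS task and the question of its depth exponent are due to \citet{blp}. \citet{peng} report that at infinite context, one softmax layer with a full-dimensional head and very large logits solves this task by copying the label of the nearest token. This indicates that some restriction on softmax heads is needed. Our architecture is the generalized linear attention model of \citet{raj}, with rounding added. They study isotropic inputs, and show that depth helps for a hierarchical task prior under a small communication budget.

\paragraph{Depth Lower Bounds for Transformers.} Linear attention can implement gradient descent \citep{vonoswald}. With full-rank heads it can also whiten the inputs, and then needs depth only logarithmic in the condition number \citep{vladymyrov,lutz}. The closest lower bounds for regression are those of \citet{gatmiry}. They grow as the square root of the condition number for restricted weights, and as its logarithm for general weights. They concern attention-only networks. Bounds that allow arbitrary MLPs are known for combinatorial tasks \citep{sanford,chen}. Those proofs divide the context among communicating parties, as do bounds for distributed and streaming regression \citep{arjevani,dks}. That approach is unsuited to long contexts, where a small fraction of the tokens is enough to solve the task.

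\paragraph{Oracle Complexity and Statistical Queries.} The rate $n^{-2\beta}$ for $n$ Krylov steps is classical \citep{brakhage,nemirovsky}, as is its worst-case optimality for methods based on matrix--vector products. \citet{kacham} bound the number of rounds of general linear measurements needed for matrix recovery. The measurements made by our networks are nonlinear in the covariance. At infinite context they are statistical queries \citep{kearns}, for which one round is known to be weaker than many \citep{klnrs,daganfeldman}. Result 1 gives the exact accuracy after any fixed number of rounds with a near-linear number of queries.

\paragraph{Techniques We Build On.} Result 3 adapts the round elimination of \citet{viola} for pointer jumping, which runs many copies of a protocol and guesses their shared first message. Here the pointers are vectors, the copies share the same matrices, and we must rule out even a weak correlation with the answer. We also use the variance of degenerate $U$-statistics \citep{hoeffding} and polynomial approximation of the softmax kernel \citep{alman}.

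\section{Data, Architecture and Polynomial Filters}

\subsection{Randomly Rotated Covariances}

For each $D$, fix a diagonal matrix $\Lam$ with entries $\lambda_i\in(0,1]$ and a vector $\bar\w\in\R^D$. Fix a noise level $\sigma\ge0$. Each context draws a Haar orthogonal matrix $\bm O$, and then independent tokens
\begin{align}
\x_p\sim\mathcal N(0,\Sig),\qquad y_p=\w\cdot\x_p+\sigma\epsilon_p,\qquad\Sig=\bm O\Lam\bm O^\top,\qquad\w=\bm O\bar\w,
\end{align}
for $p\in[P]$, with standard normal $\epsilon_p$. The query $\x_\star\sim\mathcal N(0,\Sig)$ is a fresh input. A prediction $f$ has loss $\cL=\E(f-\w\cdot\x_\star)^2$. The \emph{source measure}
\begin{align}
\mu_D(I)=\sum_{i:\,\lambda_i\in I}\lambda_i\bar w_i^2
\end{align}
records how the variance of the target is spread over the spectrum.

\subsection{Attention Networks with Arbitrary MLPs}

A \emph{network} of depth $L$, state size $m$ and resolution $\delta$ consists of measurable maps $\bm\phi^1,\dots,\bm\phi^L$ with values in $[-1,1]^m$, and a measurable readout $f$. It computes
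\begin{align}\label{eq:net}
\s^\ell=\round_\delta\Big(\frac1P\sum_{p=1}^P\bm\phi^\ell(\x_p,y_p;\s^1,\dots,\s^{\ell-1})\Big),\qquad f=f(\x_\star;\s^1,\dots,\s^L).
\end{align}
When $P=\infty$, the average is the expectation given $\bm O$. Rounding is stochastic: $\round_\delta(a)=\delta\lfloor a/\delta+\xi\rfloor$, with a fresh uniform $\xi\in[0,1)$ for every coordinate. The maps may depend on $\Lam$, $\bar\w$ and $\sigma$.

This class contains linear attention with any bounded feature maps, interleaved with any token-wise MLPs and normalizations, on a residual stream of any width. A head with key dimension $d_k$ and value dimension $d_v$ contributes $d_kd_v$ to $m$. Thus width $O(D)$ with heads of fixed size gives $m=O(D)$. The reduced model of \citet{blp} averages one $D$-dimensional vector per layer. As in their model, context tokens do not attend to the query.

We write $\delta=D^{-\rho/2}$ and $j=\lfloor\rho\rfloor$, and make three assumptions as $D\to\infty$.
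\begin{itemize}
\item[(A1)] $\mu_D$ converges weakly to a finite measure $\mu$ on $[0,1]$ with no atom at $0$.
\item[(A2)] Every eigenvalue of $\Lam$ has multiplicity at least $b$, where $b=D^{1-o(1)}$.
\item[(A3)] Either $P=\infty$ or $P\ge D^{j+3}$.
\end{itemize}
The number of distinct eigenvalues may grow with $D$, so $\mu$ can be continuous.

\subsection{Polynomial Filters}

After $n$ steps, a Krylov method outputs $\w-Q(\Sig)\w$ for a polynomial $Q$ of degree at most $n$ with $Q(0)=1$. The loss of this estimate is $\int Q^2d\mu_D$. We write the optimum as
\begin{align}\label{eq:R}
\cR_n(\mu)=\min\Big\{\int Q(\lambda)^2\,d\mu(\lambda):\ \deg Q\le n,\ Q(0)=1\Big\}.
\end{align}

\section{Optimal Loss at Every Fixed Depth}

\begin{statement}{Result 1: The Depth--Precision Law}
Fix $L\ge1$ and a non-integer $\rho>0$, and assume (A1)--(A3). Let $jD\le m\le D^{1+c}$, where
\begin{align}\label{eq:c}
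0<c<\min\Big\{\frac{j+1-\rho}{2},\ \frac1{jL}\Big\}
\end{align}
and $1/0=\infty$. Then, over networks of depth $L$, state size $m$ and resolution $D^{-\rho/2}$,
\begin{align}
\cL_\star(L,\rho)\equiv\lim_{D\to\infty}\ \inf_{\text{networks}}\cL=\cR_{L\lfloor\rho\rfloor}(\mu).
\end{align}
\end{statement}

Every $\frac12\log_2D$ bits of precision buy one more Krylov step in each layer. At $P=\infty$ our construction tolerates arbitrary errors of size $\delta$ in each coordinate of the state. So the same formula holds when rounding is replaced by worst-case errors, which is the statistical query model.

\subsection{Nonlinear Features $\implies$ Several Steps per Layer}

The squared norm of a token fluctuates by at most order $\sqrt D$. These fluctuations carry information about higher powers of $\Sig$. Define polynomials $A_i$, depending only on $\Lam$, by
\begin{align}\label{eq:appell}
e^{ts}\det(\bm I-2t\Lam)^{1/2}=\sum_{i\ge0}(2t)^iA_i(s).
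\end{align}

\begin{statement}{Result 2: Powers of the Covariance from One Average}
Let $\x\sim\mathcal N(0,\Sig)$ and a scalar $h$ be centered and jointly Gaussian. For $i\ge0$ and $D\ge16$,
\begin{align}
\E\big[A_i(|\x|^2)\,h\,\x\big]=\Sig^i\,\E[h\,\x],\qquad|A_i(s)|\le e^3\big(\sqrt D+|s-\Tr\Lam|\big)^i.
\end{align}
\end{statement}

With $h=\bu\cdot\x$, the average of $A_{j-1}(|\x|^2)h\x$ is $\Sig^j\bu$. The features have size about $D^{(j-1)/2}$, and each coordinate is needed to accuracy $o(D^{-1/2})$. A resolution slightly finer than $D^{-j/2}$ therefore suffices. Appendix \ref{app:upper} proves Result 2 and the upper bound in Result 1.

\subsection{A Hidden Chain of Rotations $\implies$ No Further Steps}

The lower bound divides the covariance among several players. Let $k=jL+1$. We hide independent rotations $\U_1,\dots,\U_k$ of $\R^b$ inside $\bm O$. They are placed so that beating $\cR_{jL}$ requires a guess correlated with $\U_k\cdots\U_1\bv_0$, for a fixed unit vector $\bv_0$.

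A token can be generated from one random input--output pair of each $\U_i$. We publish $b/\log D$ such pairs for every $i$, which reveals a vanishing part of each rotation. Now choose any $j+1$ of the rotations. Up to an error $D^{-(j+1)/2+o(1)}$, every average in \eqref{eq:net} is a sum of $j+1$ terms, each computable without one of the chosen rotations. This error is far below the resolution.

Consecutive layers use consecutive windows of $j+1$ rotations, overlapping in one. The network then becomes a \emph{one-way number-on-the-forehead protocol}. In such a protocol, players $1,\dots,k$ speak once each, in this order. Player $i$ sees the earlier messages and every matrix except the $i$th. Player $k$ announces a guess.

Call a random $b\times b$ matrix a \emph{Haar factor} if it has the form $\bm E'\bm R\bm E^\top$. Here $\bm E,\bm E'$ are fixed $b\times b'$ matrices with orthonormal columns, $b'\ge\max\{b/2,3\}$, and $\bm R$ is Haar on $SO(b')$.

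\begin{statement}{Result 3: Iterated Products Require Superlinear Messages}
There is a universal $\kappa\in(0,1)$ with the following property. Let $\V_1,\dots,\V_k$ be independent Haar factors and $\bv_0$ a fixed unit vector. Consider a one-way number-on-the-forehead protocol in which each of the first $k-1$ messages takes at most $e^S$ values, and whose guess satisfies $|\bu|\le1$. For every $\varepsilon>0$ and integer $r\ge1$ with $r^{k-1}\le b$,
\begin{align}
\Prob\big(\bu\cdot\V_k\cdots\V_1\bv_0\ge\varepsilon\big)\le\exp\Big(-\kappa^k\varepsilon^2b+\frac{(k-1)(S+2)}r\Big).
\end{align}
\end{statement}

For fixed $k\ge2$, a constant correlation thus needs messages of length $\Omega(b^{1+1/(k-1)})$. This is the origin of the term $1/(jL)$ in \eqref{eq:c}. We prove Result 3 in Appendix \ref{app:nof}, and the lower bound of Result 1 in Appendix \ref{app:lower}.

\subsection{What Removes the Floor}

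Since $\cR_n(\mu)\le\int(1-\lambda)^{2n}d\mu\to0$, the floor vanishes as $\rho\to\infty$, even for $L=1$. It also depends on the state being small and being an average (Appendix \ref{app:floor}).

\begin{statement}{Result 4: One Layer Suffices with a Quadratic or Recurrent State}
Assume (A1) and $\rho>2$. Each of the following makes $\limsup_{D\to\infty}\cL$ arbitrarily small.
\begin{itemize}
\item[(a)] A network \eqref{eq:net} with $L=1$, $m=D^2+D$ and $P=\infty$.
\item[(b)] One pass of the recurrence $\bu_p=\round_\delta\big(\bu_{p-1}+\eta\,\x_p(y_p-\bu_{p-1}\cdot\x_p)\big)$ over $O(D^{\rho/2})$ tokens, with a suitable $\eta$ and the prediction $\bu\cdot\x_\star$.
\end{itemize}
\end{statement}

The recurrence in (b) is the delta rule \citep{schlag}. Suppose $\mu$ has infinite support, so that every $\cR_n(\mu)$ is positive. Then in the setting of Result 1 with $\rho>2$, one delta-rule layer storing $D$ numbers beats any fixed number of averaging layers.

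\section{Scaling Law for Power-Law Data}

We impose source and capacity conditions on the rescaled index $i/d$. Choose integers $b\mid d\mid D$ with $b=D^{1-o(1)}$, $b/d\to0$ and $d/D\to0$. For $\nu,\beta>0$, let
\begin{align}\label{eq:power}
\lambda_i=\min\Big\{1,\Big(\frac{b\lceil i/b\rceil}{d}\Big)^{-\nu}\Big\},\qquad
\lambda_i\bar w_i^2=\Big[\Big(\frac id\Big)^{-\nu\beta}-\Big(\frac{i+1}d\Big)^{-\nu\beta}\Big]\mathbf 1_{i\ge d}.
\end{align}
The spectrum is flat on its first $d$ directions. After that it follows $(i/d)^{-\nu}$ up to a factor $1+o(1)$. Assumptions (A1) and (A2) hold, with $\mu([0,\lambda])=\lambda^\beta$.

\begin{statement}{Result 5: The Optimal Depth Exponent is $2\beta$}
For the data \eqref{eq:power}, under the hypotheses of Result 1 with $\rho>1$,
\begin{align}
\cL_\star(L,\rho)=\prod_{i=1}^{L\lfloor\rho\rfloor}\Big(\frac i{i+\beta}\Big)^2\sim\Gamma(1+\beta)^2\big(L\lfloor\rho\rfloor\big)^{-2\beta}\qquad(L\to\infty).
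\end{align}
\end{statement}

The computation is in Appendix \ref{app:power}. It answers Q1 in this regime. The power law survives arbitrary MLPs, and its exponent is twice the one that \citet{blp} find for their tied filter $Q(\lambda)=(1-\eta\lambda)^L$.

It also answers Q2. Depth and precision enter only through the product $L\lfloor\rho\rfloor$. Enlarging the state from $jD$ to $D^{1+c}$ gains nothing, and neither do MLPs more expressive than those in Result 2. In particular, the optimal loss is not a function of parameter count. Our explicit network of depth $L+1$ beats every depth $L$ network in the class, however many parameters that network has.

\section{Softmax Attention Models}

A \emph{softmax network} at $P=\infty$ has $L$ layers of heads. Each token computes its queries, keys and values as arbitrary measurable functions of its input and of the attention outputs it has received. For a token with query $\bm q$, a head returns $\E[e^{\bm q\cdot\bm k}\bv]/\E[e^{\bm q\cdot\bm k}]$, where the expectations are over a context token. The prediction is any measurable function of $\x_\star$ and its attention outputs.

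We fix $M\ge1$ and require that queries and keys have dimension at most $M\log D$ and norm at most $M$. Values have entries in $[-1,1]$. The \emph{width} $N$ is the total number of value coordinates in a layer.

Let $\cL_\delta$ be the supremum of the loss when every coordinate of every attention output is shifted by at most $\delta$. The shifts may depend on $\bm O$, on the token and on independent randomness.

\begin{statement}{Result 6: Softmax Networks with Small Heads}
Assume (A1), (A2) and $P=\infty$. Fix $L$, a non-integer $\rho>2$ and $c$ as in \eqref{eq:c}. Over softmax networks of depth $L$ and width $N\in[D,D^{1+c}]$,
\begin{align}
\cR_{L\lfloor\rho\rfloor}(\mu)\le\liminf_{D\to\infty}\,\inf\cL_\delta\le\limsup_{D\to\infty}\,\inf\cL_\delta\le\cR_L(\mu).
\end{align}
For the data \eqref{eq:power}, both sides are $\Theta(L^{-2\beta})$. The lower bound holds for every non-integer $\rho>0$.
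\end{statement}

The proof is in Appendix \ref{app:softmax}.

\section{Discussion}

\paragraph{Conclusion.} We found the optimal loss of attention networks with arbitrary MLPs on the RRS task, for long contexts, near-linear states and highly degenerate spectra. Each layer is worth exactly $\lfloor\rho\rfloor$ Krylov steps. In this regime, the need for depth identified by \citet{blp} holds for every way of building the state by finite-precision averaging.

\paragraph{Limitations and Future Directions.} The lower bound uses exact degeneracy of the eigenvalues. It does not cover simple spectra, including the unscaled sequence $\lambda_i=i^{-\nu}$. The limit $D\to\infty$ is taken before $L\to\infty$, and states between $D^{1+c}$ and $D^2$ remain open. For softmax networks we determine the exponent but not the constant. A context of length $D^\rho$ has sampling error of order $D^{-\rho/2}$, so we expect the same law there with much finer rounding. We have not proved this. Finally, our results concern the best network in a class. They bound the outcome of any training procedure, but do not show that training finds the features of Result 2.

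\appendix
\section*{Appendix}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The map $\clip$ truncates each coordinate to $[-1,1]$. Asymptotic estimates are uniform over networks.

\section{Long Contexts}

\begin{lemma}\label{lem:long}
Assume (A3) and $m\le D^{3/2}$. For large $D$, the following event $\mathcal E$ has probability at least $1-e^{-D}$ given $\bm O$. For every layer, coordinate and possible value of the earlier states, the average in \eqref{eq:net} is within $D^{-(j+1)/2}$ of its expectation.
\end{lemma}
\begin{proof}
There is nothing to prove if $P=\infty$. Each state coordinate takes at most $2/\delta+3$ values, so there are $e^{O(m\log D)}$ averages to consider. By Hoeffding's inequality, each fails with probability at most $2\exp(-PD^{-(j+1)}/2)\le2e^{-D^2/2}$. Take a union bound.
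\end{proof}

Since \eqref{eq:c} forces $c<1/2$, the lemma applies in the setting of Result 1.

\section{Result 2 and the Upper Bound}\label{app:upper}

\paragraph{Proof of Result 2.} Let $\bm c=\E[h\x]$, so that $\E[h\mid\x]=\x^\top\Sig^{-1}\bm c$. For small real $t$, the weight $e^{t|\x|^2}\det(\bm I-2t\Lam)^{1/2}$ turns $\mathcal N(0,\Sig)$ into $\mathcal N(0,(\Sig^{-1}-2t\bm I)^{-1})$. Hence
\begin{align}
\E\big[e^{t|\x|^2}\det(\bm I-2t\Lam)^{1/2}\,h\,\x\big]=(\bm I-2t\Sig)^{-1}\bm c.
\end{align}
Differentiating $i$ times at $t=0$ gives the identity.

For complex $|t|\le1/4$ we have $|\frac12\sum_a\log(1-2t\lambda_a)+t\Tr\Lam|\le2D|t|^2$. So on the circle $|t|=(\sqrt D+|s-\Tr\Lam|)^{-1}$, the left side of \eqref{eq:appell} has modulus at most $e^3$. Cauchy's estimate gives the bound on $A_i$. \qed

\paragraph{The Network.} If $j=0$, take $f=0$. Otherwise put $\varepsilon=(\rho-j)/4$. We build estimates $\hat\bu_n$ of $\Sig^n\w$ for $1\le n\le jL$. Let $h^1=y$, and let $h^\ell=\hat\bu_{j(\ell-1)}\cdot\x$ for $\ell\ge2$. Layer $\ell$ uses the $jD$ features
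\begin{align}
\clip\big(D^{-i/2-\varepsilon}A_i(|\x|^2)\,h^\ell\,\x\big),\qquad0\le i<j.
\end{align}
Define $\hat\bu_{j(\ell-1)+i+1}$ as $D^{i/2+\varepsilon}$ times the corresponding part of $\s^\ell$.

\paragraph{Error Analysis.} We show by induction on $\ell$ that $|\hat\bu_n-\Sig^n\w|=O(D^{-\varepsilon})$ on $\mathcal E$, for $n\le j\ell$. By (A1), $\w^\top\Sig\w$ and all $|\Sig^n\w|$ with $n\ge1$ are bounded. So for a fresh token, $h^\ell$ is Gaussian with bounded variance. Every fixed moment of $(|\x|^2-\Tr\Lam)/\sqrt D$ is bounded. By Result 2, the same holds for each coordinate of $D^{-i/2}A_i(|\x|^2)h^\ell\x$.

Markov's inequality then shows that clipping changes each expectation by less than any power of $D^{-1}$. Clipping, sampling and rounding together contribute at most $3\delta$ per coordinate. Therefore
\begin{align}
\big|\hat\bu_{j(\ell-1)+i+1}-\Sig^i\,\E[h^\ell\x]\big|\le3\delta D^{(i+1)/2+\varepsilon}\le3D^{-\varepsilon}.
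\end{align}
Here $\E[h^1\x]=\Sig\w$ and $\E[h^\ell\x]=\Sig\hat\bu_{j(\ell-1)}$. Since $\|\Sig\|\le1$, this completes the induction.

Let $Q(\lambda)=1-\sum_{n=1}^{jL}\alpha_n\lambda^n$ attain $\cR_{jL}(\mu)$, and predict $f=\sum_n\alpha_n\hat\bu_n\cdot\x_\star$. The $\hat\bu_n$ are always polynomially bounded, so the complement of $\mathcal E$ contributes $o(1)$. Thus $\cL=\int Q^2d\mu_D+o(1)\to\cR_{jL}(\mu)$. \qed

\section{Iterated Products on the Forehead}\label{app:nof}

We use concentration of measure on products of rotation groups \citep[Theorem 5.17]{meckes}. Let $F$ be a function of any number of independent Haar elements of $SO(b')$, and suppose it is $1$-Lipschitz for the Euclidean sum of their Frobenius distances. Then $\Prob(F\ge\E F+s)\le e^{-(b'-2)s^2/24}$. Consequently, there is a universal $c_0\in(0,1)$ such that
\begin{align}\label{eq:conc}
\Prob(F\ge\E F+s)\le e^{-c_0bs^2}
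\end{align}
for every $1$-Lipschitz function of independent Haar factors. A Haar factor has mean zero and operator norm $1$.

\begin{lemma}\label{lem:spread}
There is a universal $C_0\ge1$ with the following property. Let $\W$ be $b\times t$ with $\|\W\|\le1$, and let $\V^1,\dots,\V^r$ be independent Haar factors with $tr\le b$. Let $\Delta$ be the Frobenius distance from $\W'=[\V^1\W,\dots,\V^r\W]$ to the set of matrices of operator norm at most $C_0$. Then $\Prob(\Delta\ge s)\le2e^{-c_0bs^2/4}$ for all $s>0$.
\end{lemma}
\begin{proof}
For unit vectors $\bm a\in\R^b$ and $\bm z\in\R^{tr}$, the variable $\bm a^\top\W'\bm z$ has mean zero and is $1$-Lipschitz in the factors. Take $1/4$-nets of the two spheres, each of size at most $9^b$. Then $\|\W'\|$ is at most twice the maximum over the nets. By \eqref{eq:conc},
\[
\Prob(\|\W'\|>C_0)\le81^be^{-c_0bC_0^2/4}\le1/2
\]
for a large universal $C_0$.

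So the $1$-Lipschitz function $\Delta$ vanishes with probability at least $1/2$. Applying \eqref{eq:conc} to $-\Delta$ gives $c_0b(\E\Delta)^2\le\log2$. If $s\ge2\E\Delta$, the claim follows from \eqref{eq:conc}. Otherwise the claimed bound is at least $1$.
\end{proof}

Result 3 is the case $t=1$ of the next lemma.

\begin{lemma}\label{lem:nof}
Let $\kappa=\min\{c_0/16,\,1/(4C_0^2)\}$. Let $\V_1,\dots,\V_k$ be independent Haar factors, and let $\W$ be a fixed $b\times t$ matrix with $\|\W\|\le1$. Consider a protocol whose first $k-1$ messages take at most $e^{tS}$ values each, and whose guess is a $b\times t$ matrix $\bm G$ with $\|\bm G\|_F\le\sqrt t$. If $tr^{k-1}\le b$, then
\begin{align}
\frac1t\log\Prob\big(\langle\bm G,\V_k\cdots\V_1\W\rangle\ge\varepsilon t\big)\le-\kappa^k\varepsilon^2b+\frac{(k-1)(S+2)}r.
\end{align}
\end{lemma}
\begin{proof}
Call the event above a success, and let $p$ be its probability. We use induction on $k$. If $k=1$, then $\bm G$ is constant. The variable $\langle\bm G\W^\top,\V_1\rangle$ has mean zero and Lipschitz constant at most $\sqrt t$. So \eqref{eq:conc} gives $p\le e^{-c_0\varepsilon^2tb}$.

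\emph{Removing the first player.} Let $k\ge2$. Run the protocol $r$ times, with independent copies $\V_1^1,\dots,\V_1^r$ and the same $\V_2,\dots,\V_k$. By Jensen's inequality, all runs succeed with probability at least $p^r$. The first message does not depend on $\V_1$, so it is common to all runs. Hence it has a value $\pi$ such that, with probability at least $p^re^{-tS}$, the message is $\pi$ and all runs succeed. Replace the first message by the constant $\pi$. The modified runs all succeed with probability at least $p^re^{-tS}$.

\emph{Merging the runs.} Let $\W'$ and $\Delta$ be as in Lemma \ref{lem:spread} for these copies. We have $\Delta<\varepsilon\sqrt{tr}/2$ except with probability $2e^{-c_0\varepsilon^2trb/16}$. Fix copies for which this holds, and let $\W''$ be the nearest matrix to $\W'$ with $\|\W''\|\le C_0$.

Executed in parallel, the modified runs form a protocol for $\V_2,\dots,\V_k$. Its messages take at most $e^{trS}$ values each. Its guess $\bm G'=[\bm G^1,\dots,\bm G^r]$ has $\|\bm G'\|_F\le\sqrt{tr}$. If all runs succeed, then
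\begin{align}
\big\langle\bm G',\V_k\cdots\V_2\W''/C_0\big\rangle\ge\frac{\varepsilon tr-\sqrt{tr}\,\Delta}{C_0}\ge\frac{\varepsilon}{2C_0}\,tr.
\end{align}
Apply the induction hypothesis with $tr$ columns and accuracy $\varepsilon/(2C_0)$, and average over the copies. By the choice of $\kappa$,
\begin{align}
p^re^{-tS}\le3\exp\Big(tr\Big[-\kappa^k\varepsilon^2b+\frac{(k-2)(S+2)}r\Big]\Big).
\end{align}
Take logarithms, divide by $tr$, and use $\log3\le2$.
\end{proof}

\section{The Lower Bound}\label{app:lower}

Put $k=jL+1$. If $\mu$ has fewer than $k$ support points, then $\cR_{jL}(\mu)=0$, because $\mu$ has no atom at $0$. There is then nothing to prove. Otherwise the quadratic form in \eqref{eq:R} is positive definite on polynomials of degree less than $k$. By (A1), for large $D$ the measure $\mu_D$ has $K\ge k$ atoms, and
\begin{align}
\cR\equiv\cR_{k-1}(\mu_D)\to\cR_{jL}(\mu)>0.
\end{align}

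\subsection{Hiding a Chain of Rotations}

The vector $\bar\w$ has a nonzero projection on $K$ eigenspaces of $\Lam$. By (A2), each contains a $b$-dimensional subspace through that projection. Identify the sum of these subspaces with $\R^K\otimes\R^b$ so that
\begin{align}
\Lam=\bm T\otimes\bm I_b,\qquad\bar\w=\w_0\otimes\bv_0,\qquad|\bv_0|=1.
\end{align}
The vector $\bm T\w_0$ is cyclic for $\bm T$. In $\R^K$ we use the basis $\bm e_1,\dots,\bm e_K$ obtained by orthonormalizing $\bm T\w_0,\bm T^2\w_0,\dots$. Then $\bm T$ is tridiagonal and positive definite, and $\bm T\w_0$ is a multiple of $\bm e_1$.

Let $\U_1,\dots,\U_k$ be independent and Haar on $SO(b)$, and let $\U_i=\bm I$ for $i>k$. Write $\U$ for this collection. Define
\begin{align}
\bm O_i=\U_i\cdots\U_1,\qquad\bv_i=\bm O_i\bv_0,\qquad\bm H=\mathrm{diag}(\bm O_1,\dots,\bm O_K)\oplus\bm I_{D-Kb},
\end{align}
with $\bm O_0=\bm I$. If $\bm O'$ is an independent Haar matrix, then so is the product $\bm O'\bm H$. A fixed value of $\bm O'$ can be absorbed into the maps $\bm\phi^\ell$ and $f$. It therefore suffices to prove the bound for $\bm O=\bm H$.

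\paragraph{Tokens from Independent Pairs.} Factor $\bm T=\bm B\bm B^\top$ with $\bm B$ upper bidiagonal. Before rotation, block $i$ of an input is $B_{ii}\bar\g_i+B_{i,i+1}\bar\g_{i+1}$, where the $\bar\g_i\in\R^b$ are independent standard Gaussians. Terms with an index outside $[K]$ are omitted. The noiseless label is $\sum_i(\bm B^\top\w_0)_i\,\bv_0\cdot\bar\g_i$. Since $\bm B$ is upper triangular, $\bm B^\top\w_0=\bm B^{-1}\bm T\w_0=a\bm e_1$ for a scalar $a$.

Put $\g_i=\bm O_{i-1}\bar\g_i$. These are independent standard Gaussians, independent of $\U$. After rotation,
\begin{align}\label{eq:token}
\x^{(i)}=B_{ii}\U_i\g_i+B_{i,i+1}\g_{i+1},\qquad y=a\,\bv_0\cdot\g_1+\sigma\epsilon.
\end{align}
So a token is a fixed function of the pairs $z_i=(\g_i,\U_i\g_i)$ for $i\le k$, and of auxiliary randomness. The pairs are independent given $\U$. The auxiliary randomness is independent of the pairs and of $\U$.

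\paragraph{The Query.} For the query we use the other factorization, $\bm T=\bm C\bm C^\top$ with $\bm C$ lower bidiagonal. Let $\bm\theta=\bm C^\top\w_0$. Rotating the $i$th Gaussian by $\bm O_i$ now gives
\begin{align}\label{eq:query}
\x_\star^{(i)}=C_{ii}\bz_i+C_{i,i-1}\U_i\bz_{i-1},\qquad\w\cdot\x_\star=\sum_{i=1}^K\theta_i\,\bv_i\cdot\bz_i.
\end{align}
Here the $\bz_i$ are independent standard Gaussians, independent of $\U$ and of the context. Add an unused standard Gaussian $\bz_0$. We call $(\bz_{i-1},\U_i\bz_{i-1})$, for $i\le k$, the \emph{query pairs}.

The span of $\bm e_1,\dots,\bm e_{k-1}$ equals that of $\bm T\w_0,\dots,\bm T^{k-1}\w_0$, and $\bm C^\top$ maps it onto itself. Minimizing over $\bm z$ in this span,
\begin{align}\label{eq:tail}
\cR=\min_{\bm z}|\bm C^\top(\w_0-\bm z)|^2=\sum_{i\ge k}\theta_i^2.
\end{align}

\subsection{Splitting an Average Among $j+1$ Players}

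Let $n_0=\lfloor b/\log D\rfloor=D^{1-o(1)}$. For each $i\le k$, draw $n_0$ further independent copies of $z_i$, called the \emph{reference pairs}. The network never uses them. So given $\U$, they are independent of its entire run.

For a function of $(z_1,\dots,z_k)$, let $\mathsf E_i$ integrate the $i$th argument against the law of $z_i$ given $\U_i$. Let $\hat{\mathsf E}_i$ average that argument over its $n_0$ reference pairs.

Fix a layer $\ell$, a coordinate of $\bm\phi^\ell$, and the earlier states. Substitute \eqref{eq:token} and integrate out the auxiliary randomness. This gives a function $F(z_1,\dots,z_k)\in[-1,1]$ whose definition does not involve $\U$. The population average is $q=\mathsf E_1\cdots\mathsf E_kF$. Consider the window
\[
I_\ell=\{j(\ell-1)+1,\dots,j\ell+1\},
\]
which has $j+1$ elements. Substituting $\mathsf E_i=\hat{\mathsf E}_i+(\mathsf E_i-\hat{\mathsf E}_i)$ for each $i\in I_\ell$ in turn gives $q=\sum_{i\in I_\ell}q_i+\mathrm{Rem}$, where
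\begin{align}\label{eq:split}
q_i&=\hat{\mathsf E}_i\prod_{\substack{h\in I_\ell\\h<i}}(\mathsf E_h-\hat{\mathsf E}_h)\prod_{\substack{h\in I_\ell\\h>i}}\mathsf E_h\prod_{h\notin I_\ell}\mathsf E_h\,F,&
\mathrm{Rem}&=\prod_{h\in I_\ell}(\mathsf E_h-\hat{\mathsf E}_h)\prod_{h\notin I_\ell}\mathsf E_h\,F.
\end{align}
The term $q_i$ does not contain $\mathsf E_i$. So it can be computed from the reference pairs and the matrices $\U_h$ with $h\ne i$. Also $|q_i|\le2^j$.

\begin{lemma}\label{lem:rem}
For every fixed $\U$ and $F$, we have $\E\,\mathrm{Rem}^2\le n_0^{-(j+1)}$, where the expectation is over the reference pairs.
\end{lemma}
\begin{proof}
Let $F^\circ=\prod_{h\in I_\ell}(1-\mathsf E_h)\prod_{h\notin I_\ell}\mathsf E_hF$. These operators are orthogonal projections in $L^2$, so $\|F^\circ\|_2\le1$. Up to sign, $\mathrm{Rem}$ is the mean of $F^\circ$ over the $n_0^{j+1}$ ways to choose one reference pair for each $h\in I_\ell$. Since $F^\circ$ has mean zero in each argument, distinct choices give uncorrelated terms.
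\end{proof}

The lemma also applies when $F$ is determined by the actual earlier states. Indeed, given $\U$, those states are independent of the reference pairs.

\subsection{The Last Vector Stays Hidden}

\begin{lemma}\label{lem:hidden}
Let $\bu$ be any function of $\s^1,\dots,\s^L$ and the query pairs, with $|\bu|\le1$. Then $\E(\bu\cdot\bv_k)^2=o(1)$, uniformly in $\bu$.
\end{lemma}
\begin{proof}
\emph{Public information.} Make public the reference pairs, the query pairs and the rounding variables $\xi$. Let $\bm P_i$ project onto the span of the $n_0+1$ public inputs of $\U_i$. Then $\U_i\bm P_i$ is public. Given the public information, the matrices $\V_i=\U_i(\bm I-\bm P_i)$ are independent Haar factors for large $D$.

Let $\tilde\bv=\V_k\cdots\V_1\bv_0$. Telescoping gives $|\bv_k-\tilde\bv|\le\sum_i|\bm P_i\bv_{i-1}|$. The inputs are independent of $\U$, so $\E|\bm P_i\bv_{i-1}|^2=(n_0+1)/b\to0$. It remains to show that $\Prob(|\bu\cdot\tilde\bv|\ge\varepsilon)\to0$ for each fixed $\varepsilon>0$.

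\emph{A family of protocols.} A \emph{correction list} is a set of triples, each consisting of a layer, a coordinate and a possible value of that state coordinate. Each position appears at most once. For a fixed list and fixed public information, define a protocol that processes the layers in order.

In layer $\ell$, the players in $I_\ell$ speak in increasing order. Player $i$ announces $q_i$ from \eqref{eq:split} for all $m$ coordinates, rounded to the nearest multiple of $D^{-(j+1)/2}$. Let $\tilde q$ be the sum of the announcements for a coordinate. The simulated state coordinate is $\delta\lfloor\tilde q/\delta+\xi\rfloor$, unless the list prescribes its value. After layer $L$, player $k$ evaluates $\bu$ on the simulated states.

The last element of $I_\ell$ is the first element of $I_{\ell+1}$. So each player's announcements are consecutive, and the players speak in the order $1,\dots,k$. Player $i$ never needs $\V_i$. This is therefore a one-way number-on-the-forehead protocol with $S=O(m\log D)$.

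If $j\ge1$, take $r=\lfloor b^{1/(jL)}\rfloor$. Then $(S+2)/r=o(b)$, since $c<1/(jL)$. If $j=0$, then $k=1$ and this term is absent. Result 3, applied to both signs, gives
\begin{align}\label{eq:each}
\Prob\big(|\bu_{\mathrm{list}}\cdot\tilde\bv|\ge\varepsilon\big)\le2\exp\big(-\kappa^k\varepsilon^2b+o(b)\big)
\end{align}
for the guess $\bu_{\mathrm{list}}$ produced with any fixed list.

\emph{The true list is short.} Now compute every $\tilde q$ from the network's actual earlier states. Let the true list record the actual state coordinate wherever it differs from $\delta\lfloor\tilde q/\delta+\xi\rfloor$. By induction on $\ell$, the protocol with this list reproduces the actual states, and hence $\bu$.

Let $\hat q$ be the context average that the network rounds. On the event $\mathcal E$ of Lemma \ref{lem:long},
\[
|\tilde q-\hat q|\le|\mathrm{Rem}|+(j+2)D^{-(j+1)/2}.
\]
The rounding variable of this coordinate is independent of $\tilde q$, $\hat q$ and $\mathcal E$. Given these, the two roundings differ with probability at most $|\tilde q-\hat q|/\delta$. By Lemma \ref{lem:rem}, the expected length of the true list is at most
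\begin{align}
O\big(m\,n_0^{-(j+1)/2}/\delta\big)+Lme^{-D}\le D^{1+c-(j+1-\rho)/2+o(1)}.
\end{align}
By \eqref{eq:c}, this is at most $D^{1-2\chi}$ for some fixed $\chi>0$ and large $D$. So with probability $1-o(1)$, the true list has length at most $D^{1-\chi}$.

There are $\exp(O(D^{1-\chi}\log D))=e^{o(b)}$ lists of at most that length. A union bound over \eqref{eq:each} completes the proof.
\end{proof}

\subsection{From the Hidden Vector to the Loss}

We may assume $\cL<\infty$, so that $f\in L^2$. By \eqref{eq:tail}, the vector $\bz=\cR^{-1/2}\sum_{i\ge k}\theta_i\bz_i$ is standard Gaussian. Since $\bv_i=\bv_k$ for $i\ge k$, equation \eqref{eq:query} gives
\begin{align}\label{eq:corr}
\E(\bv_k\cdot\bz)^2=1,\qquad\E\big[(\w\cdot\x_\star)(\bv_k\cdot\bz)\big]=\sqrt{\cR}.
\end{align}

Let $\mathcal G$ consist of the states and the query pairs. By \eqref{eq:query}, $f$ is a function of $\mathcal G$, of $\bz_k,\dots,\bz_K$, and of the $D-Kb$ unrotated coordinates of $\x_\star$. These last two groups are jointly independent of $(\U,\mathcal G)$. Hence
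\[
\bm\Psi\equiv\E[f\bz\mid\U,\mathcal G]
\]
is a function of $\mathcal G$ alone. The coordinates of $\bz$ are orthonormal, so Bessel's inequality gives $\E|\bm\Psi|^2\le\E f^2$.

Apply Lemma \ref{lem:hidden} to $\bu=\bm\Psi/|\bm\Psi|$, with $\bu=0$ where $\bm\Psi=0$. By Cauchy--Schwarz,
\begin{align}
\big|\E[f\,\bv_k\cdot\bz]\big|=\big|\E[\bv_k\cdot\bm\Psi]\big|\le\|f\|_2\,\|\bu\cdot\bv_k\|_2=o(1)\,\|f\|_2.
\end{align}
Also $\|f\|_2\le\sqrt{\cL}+\mu_D([0,1])^{1/2}$. Combining these bounds with \eqref{eq:corr},
\begin{align}
\sqrt{\cR}=\E\big[(\w\cdot\x_\star-f)\,\bv_k\cdot\bz\big]+\E[f\,\bv_k\cdot\bz]\le(1+o(1))\sqrt{\cL}+o(1).
\end{align}
Since $\cR\to\cR_{jL}(\mu)$, this proves the lower bound and completes the proof of Result 1. \qed

\section{Quadratic and Recurrent States}\label{app:floor}

\paragraph{Proof of Result 4(a).} Let $\varepsilon=(\rho-2)/4$. Average $\clip(D^{-\varepsilon}\x\x^\top)$ and $\clip(D^{-\varepsilon}y\x)$. As in Appendix \ref{app:upper}, clipping is negligible. After rescaling, the state gives $\Sig$ in Frobenius norm and $\Sig\w$ in Euclidean norm, with error $O(D^{1+\varepsilon}\delta)=o(1)$. So the readout can approximate any fixed polynomial filter. Its loss tends to $\cR_n(\mu)$, where $n$ is arbitrary. \qed

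\paragraph{Proof of Result 4(b).} Take $\bu_0=0$ and $\eta=D^{-\rho/2}$, and run $\lceil T/\eta\rceil$ steps for a constant $T$. Condition on $\bm O$. Rounding is unbiased, so $\w-\E\bu_p=(\bm I-\eta\Sig)^p\w$.

Let $Y_p=\E|\bu_p-\E\bu_p|^2$. For centered jointly Gaussian $(\x,h)$ we have $\E[|\x|^2h^2]\le3D\,\E h^2$. The law of total variance then gives
\begin{align}
Y_p\le Y_{p-1}+3\eta^2D\big(\sigma^2+\w^\top\Sig\w+Y_{p-1}\big)+D\delta^2.
\end{align}
Since $\delta=\eta$, the final variance is $O(\eta D)=o(1)$. The loss therefore tends to $\int e^{-2T\lambda}d\mu$, which vanishes as $T\to\infty$. \qed

\section{The Power-Law Filter}\label{app:power}

This is a case of M\"untz's classical distance formula, and we include the short computation. Let $d\mu=\beta\lambda^{\beta-1}d\lambda$ on $[0,1]$. Define $Q(\lambda)=\sum_{i=0}^nQ_i\lambda^i$ by the partial fraction expansion
\begin{align}
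\Phi(z)\equiv\frac{\beta\,n!}{\prod_{i=1}^n(i+\beta)}\cdot\frac{\prod_{i=1}^n(i-z)}{\prod_{i=0}^n(z+\beta+i)}=\sum_{i=0}^n\frac{\beta Q_i}{z+\beta+i}.
\end{align}
The residue at $z=-\beta$ gives $Q_0=1$. For $z\ge0$ we have $\Phi(z)=\int\lambda^zQ\,d\mu$. Since $\Phi$ vanishes at $1,\dots,n$, the polynomial $Q$ is orthogonal to $\lambda,\dots,\lambda^n$. It is therefore the minimizer in \eqref{eq:R}, and
\begin{align}
\cR_n(\mu)=\int Q\,d\mu=\Phi(0)=\prod_{i=1}^n\Big(\frac i{i+\beta}\Big)^2=\Big(\frac{\Gamma(1+\beta)\Gamma(n+1)}{\Gamma(n+1+\beta)}\Big)^2.
\end{align}
Result 5 follows from Result 1 and Stirling's formula. \qed

\section{Softmax Attention}\label{app:softmax}

\paragraph{Lower Bound.} Choose $\rho'>\rho$ and $c'>c$ such that $\lfloor\rho'\rfloor=j$ and \eqref{eq:c} still holds. Let $g=\lceil2\rho\log D/\log\log D\rceil$. Since $|\bm q\cdot\bm k|\le M^2$, Taylor's theorem gives, for large $D$,
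\begin{align}
\Big|e^{\bm q\cdot\bm k}-\sum_{|\alpha|\le g}\frac{(M\bm q)^\alpha}{\alpha!}\,(\bm k/M)^\alpha\Big|\le D^{-\rho}.
\end{align}
The number of multi-indices $\alpha$ is at most $(e+eM\log D/g)^g=D^{o(1)}$. Each coefficient $(M\bm q)^\alpha/\alpha!$ has modulus at most $M^{2g}=D^{o(1)}$.

Build a network \eqref{eq:net} of resolution $D^{-\rho'/2}$ as follows. For each head, it averages the monomials $(\bm k/M)^\alpha$ and their products with each value coordinate. These features lie in $[-1,1]$, and there are $ND^{o(1)}\le D^{1+c'}$ of them. From the state, each token reconstructs the numerator and denominator of its attention output, with error at most $D^{-\rho'/2+o(1)}+D^{-\rho}$. The true denominator is at least $e^{-M^2}$, so the reconstructed output is within $\delta$ of the true one. The token uses the reconstructed output in all later layers.

Layer by layer, this network coincides with the softmax network under one admissible choice of shifts. Its loss is therefore at most $\cL_\delta$. The lower bound of Result 1 applies to it.

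\paragraph{Upper Bound.} Set all queries and keys to zero, so that each head averages its values. Let $\varepsilon=(\rho-2)/4$ and $h^1=y$. Layer $\ell$ uses the values $\clip(D^{-\varepsilon}h^\ell\x)$. Let $\bu_\ell$ be $D^\varepsilon$ times their exact average. After rescaling, a token receives $\bu_\ell+\bm e$, where each entry of $\bm e$ has modulus at most $D^\varepsilon\delta$. It sets $h^{\ell+1}=(\bu_\ell+\bm e)\cdot\x$.

We have $|\bm e\cdot\x|\le D^\varepsilon\delta\sum_a|x_a|$, and each fixed $L^q$ norm of the right side is $O(D^{-\varepsilon})$. By induction, $h^\ell$ has bounded moments and clipping is negligible. Since $\Sig\preceq\bm I$, any scalar $Z$ satisfies $|\E[Z\x]|\le\|Z\|_2$. Hence $|\bu_1-\Sig\w|=o(1)$ and $|\bu_{\ell+1}-\Sig\bu_\ell|=o(1)$.

So for $\ell\le L$, the query token obtains $\Sig^\ell\w\cdot\x_\star$ up to $o(1)$ in $L^2$, uniformly over the shifts. Combining these scalars with the coefficients of the optimal filter gives $\cL_\delta\to\cR_L(\mu)$. \qed

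\end{document}
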